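# A Telescoping Proof of the Finite-Sample Rates for Phased Q-Learning and the Indirect Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Kearns and Singh on the experience needed by phased Q-learning and by model-based (indirect) value iteration, given parallel samples from a finite discounted MDP with bounded rewards. The usual proofs show by contraction that the learned values are accurate, and then show separately that accurate values give a good policy.

We prove the full theorem without bounding the error in the learned values. One telescoping identity and one application of Hoeffding's inequality handle both algorithms together. A short convexity argument then removes the $\log\log(1/\epsilon)$ term from both bounds. As in the original theorem, the discount factor and the number of actions are treated as constants in the asymptotic bounds, but we also give the dependence on them explicitly.

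## 1 Introduction

A learner in a Markov decision process can use its observations *directly*, to update a value function, or *indirectly*, to build a model in which it then plans. Kearns and Singh [1] showed that, when all state-action pairs are sampled equally often, an algorithm of either kind finds a near-optimal policy from a number of trials per pair that is only logarithmic in the number of states. Their proof sketch uses a different uniform convergence lemma for each algorithm.

The simplest proof we know from later work has four steps:

1. Apply Hoeffding's inequality to a single function, the optimal value function $V^*$.
2. Show that the empirical Bellman operators are contractions in the maximum norm.
3. Derive and solve an inequality or recurrence for the error in the learned values.
4. Convert this error into the loss of the greedy policy, by the bound of Singh and Yee [2].

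For the indirect algorithm, the first three steps appear in Azar, Munos and Kappen [3, Section 4.1] and in Agarwal, Kakade and Yang [4, Section 4.1]. Wainwright [5] uses the same decomposition for Q-learning, and his recurrence with step size one can serve for both algorithms.

In this paper, we keep the first step and replace the other three by one identity. It says that the return of a walk is the optimal value of its start state, less the cost of its suboptimal actions, up to terms for model error and truncation. Each algorithm outputs the first action of a best plan in its sampled models. That plan must do at least as well there as the true optimal policy, which pays no costs, so its first action must be cheap. The same identity, read in the true MDP, shows that a policy with cheap actions is near-optimal. The four-step proof is already short, so the saving lies mainly in the number of separate arguments.

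The identity itself is classical. It is the telescoping sum behind potential-based reward shaping [6], with potential $V^*$, and it specializes to forms of the performance difference lemma [7] and the simulation lemma [8]. The closest argument we know is Lemma 2 of [3], which compares the true and empirical optimal policies inside the empirical model. The action costs do not appear there, and the result is a bound on values. Our contribution is to retain the cost of the first action, which bounds the quality of the policy directly, and to use finite plans, which covers both algorithms as they are actually run.

## 2 MDP Basics

Let $M$ have $N$ states, $A$ actions, transition probabilities $P^a(ij)$, fixed rewards $R(i,a)\in[0,1]$, and discount factor $0\le\gamma<1$. Put $H=1/(1-\gamma)$. For a function $f$ on states, write $Pf(i,a)=\sum_j P^a(ij)f(j)$, and likewise for other transition models.

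The value $V^\pi(i)$ of a policy $\pi$ is the expectation of $\sum_{t\ge0}\gamma^tR(i_t,a_t)$ along a walk in $M$ that starts at $i_0=i$ and follows $\pi$. Let $\pi^*$ be an optimal policy and $V^*$ its value, so that $0\le V^*\le H$. We call $\pi$ *$\epsilon$-optimal* if $V^\pi(i)\ge V^*(i)-\epsilon$ at every state $i$.

The cost of an action is measured by its *gap*,

$$g(i,a)=V^*(i)-R(i,a)-\gamma PV^*(i,a). \tag{1}$$

Bellman's optimality equation [9, Chapter 6] says that $g(i,a)\ge0$ for all $(i,a)$ and that $g(i,\pi^*(i))=0$ for all $i$.

## 3 The Parallel Sampling Model

As in [1], experience comes from a subroutine $\mathrm{PS}(M)$. One call supplies a next state drawn from $P^a(i\,\cdot)$ for each of the $NA$ pairs $(i,a)$, and different calls are independent. A batch of $m$ calls defines an *empirical model* $\widehat P$, in which $\widehat P^a(ij)$ is the fraction of the $m$ trials of $(i,a)$ that led to $j$.

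Since $V^*$ does not depend on the data, $\widehat PV^*(i,a)$ is an average of $m$ independent variables in $[0,H]$, with expectation $PV^*(i,a)$. For any such average $X$, any $\tau>0$ and any real $\lambda$, Hoeffding's bounds [10] state that

$$\Pr\big[|X-\mathbf EX|>\tau\big]\le 2e^{-2m\tau^2/H^2},\qquad \mathbf E\,e^{\lambda(X-\mathbf EX)}\le e^{\lambda^2H^2/(8m)}. \tag{2}$$

The second bound is used only in Section 6.

## 4 The Learning Algorithms

Both algorithms run for $\ell$ phases, which it is convenient to number downwards. Starting from $\widehat V_\ell=0$, they compute, for $t=\ell-1,\dots,0$,

$$\widehat Q_t(i,a)=R(i,a)+\gamma\widehat P_t\widehat V_{t+1}(i,a),\qquad \widehat V_t(i)=\max_a\widehat Q_t(i,a). \tag{3}$$

They output a policy $\pi$ that is greedy for the final table $\widehat Q_0$, with ties broken arbitrarily. They differ only in the source of the models $\widehat P_t$.

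**Direct Algorithm (Phased Q-Learning):** Each $\widehat P_t$ comes from a fresh batch of $m$ calls, for $\ell m$ calls in all. The update is then a sample average, and no model needs to be stored.

**Indirect Algorithm:** Every $\widehat P_t$ comes from the same batch, for $m$ calls in all.

Equation (3) is backward induction for the following planning problem. With the data held fixed, a *simulated walk* takes $\ell$ steps, drawing its transition at time $t$ from $\widehat P_t$. A *plan* specifies a policy for each time $t$, and its *return* is $\mathbf E\sum_{t<\ell}\gamma^tR(i_t,a_t)$. The *greedy plan* acts greedily for $\widehat Q_t$ at time $t$, using $\pi$ at time $0$.

From every start state, the greedy plan has the largest return. Indeed, any plan collects at most $\widehat V_t(i)$ in expectation from state $i$ at time $t$ onward (discounting from time $t$), with equality for the greedy plan. This is trivial for $t=\ell$, and (3) carries it from $t+1$ to $t$.

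## 5 Bounds on the Number of Transitions

The following is the main theorem of [1], with explicit parameters.

**Theorem 1** *Let $M$ be any MDP as in Section 2, let $\epsilon,\delta\in(0,1)$, and set*

$$\ell=\Big\lceil H\ln\frac{2H^2}{\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{8H^6}{\epsilon^2}\ln\frac{2NA\ell}{\delta}\Big\rceil .$$

*Then each algorithm outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. For fixed $\gamma$ and $A$, and small $\epsilon$:*

- *The number of calls to $\mathrm{PS}(M)$ made by the indirect algorithm is*

$$m=O\big((1/\epsilon^2)(\log(N/\delta)+\log\log(1/\epsilon))\big). \tag{4}$$

- *The number of calls to $\mathrm{PS}(M)$ made by phased Q-learning is*

$$\ell m=O\big((\log(1/\epsilon)/\epsilon^2)(\log(N/\delta)+\log\log(1/\epsilon))\big). \tag{5}$$

*In each case the number of transitions is $NA$ times the number of calls.*

Before the proof, we make three comments. First, the simplification costs nothing in the power of $H$: phased Q-learning uses $H^7/\epsilon^2$ calls up to logarithmic factors, which is the rate attributed to [1] in [4, Table 1]. Second, we do not claim that these powers are optimal. With a finer analysis, Zurek and Chen [11] show that $O(H^3\epsilon^{-2}\log(NA/\delta))$ calls suffice when the empirical model is solved accurately. Third, the remarks in [1] on standard Q-learning and on general exploration policies lie outside its theorem, and we do not address them.

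**Proof.** We measure the error of the models on $V^*$ alone. Let

$$\eta_t=\max_{i,a}\big|\widehat P_tV^*(i,a)-PV^*(i,a)\big|,\qquad D=\sum_{t<\ell}\gamma^t\eta_t .$$

For now, hold the data fixed, so that expectations are over walks only. By (1), for all $i,a,j$,

$$R(i,a)=V^*(i)-\gamma V^*(j)-g(i,a)+\gamma\big[V^*(j)-PV^*(i,a)\big].$$

Along any path $i_0,a_0,i_1,\dots,i_n$, this telescopes to

$$\sum_{t<n}\gamma^tR(i_t,a_t)=V^*(i_0)-\gamma^nV^*(i_n)-\sum_{t<n}\gamma^tg(i_t,a_t)+\sum_{t<n}\gamma^{t+1}\big[V^*(i_{t+1})-PV^*(i_t,a_t)\big]. \tag{6}$$

Apply (6) with $n=\ell$ to a simulated walk from $i$. Given $(i_t,a_t)$, the bracket has mean $\widehat P_tV^*(i_t,a_t)-PV^*(i_t,a_t)$, so under any plan the last sum has expectation in $[-D,D]$. The plan that always follows $\pi^*$ pays no gaps, while the greedy plan pays at least its first gap, $g(i,\pi(i))$. Since $0\le V^*\le H$ and the greedy plan is best,

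$$V^*(i)-\gamma^\ell H-D\;\le\;\text{return of }\pi^*\;\le\;\text{return of the greedy plan}\;\le\;V^*(i)-g(i,\pi(i))+D .$$

Hence $g(i,\pi(i))\le 2D+\gamma^\ell H$ at every state $i$.

Next apply (6) to a walk in $M$ that follows $\pi$ from $i$. Now every bracket has mean zero, and letting $n\to\infty$ gives

$$V^*(i)-V^\pi(i)=\mathbf E\sum_{t\ge0}\gamma^tg(i_t,\pi(i_t))\le 2HD+\gamma^\ell H^2. \tag{7}$$

The second term is at most $e^{-\ell/H}H^2\le\epsilon/2$. For the first, put $\tau=\epsilon/(4H^2)$. By (2) and a union bound, the data satisfy $\eta_t\le\tau$ for all $t$, except with probability at most $2NA\ell\,e^{-m\epsilon^2/(8H^6)}\le\delta$. When they do, $2HD\le2H^2\tau=\epsilon/2$, and $\pi$ is $\epsilon$-optimal.

Finally, $\ell=O(\log(1/\epsilon))$ for fixed $\gamma$, which gives (4) and (5). ∎

## 6 Handling Any Number of Phases

The $\log\log(1/\epsilon)$ term comes from requiring every $\eta_t$ to be small, whereas (7) involves only their discounted sum. A standard use of convexity therefore makes the batch size independent of the number of phases. For the indirect algorithm, which has only one model, a bound without this term already follows from [2, 3, 4]. The argument below also covers phased Q-learning.

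**Theorem 2** *Let $M$, $\epsilon$ and $\delta$ be as in Theorem 1, and fix any integers*

$$\ell\ge H\ln\frac{2H^2}{\epsilon},\qquad m\ge\frac{8H^6}{\epsilon^2}\ln\frac{2NA}{\delta}.$$

*Then each algorithm outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. In particular, for fixed $\gamma$ and $A$, the factor $\log(N/\delta)+\log\log(1/\epsilon)$ in (4) and (5) can be replaced by $\log(2N/\delta)$.*

**Proof.** The derivation of (7) holds for every $\ell$ and $m$. It is thus enough to show that $\Pr[D>H\tau]\le\delta$, where again $\tau=\epsilon/(4H^2)$.

The weights $w_t=\gamma^t/\sum_{s<\ell}\gamma^s$ sum to one, and $D/H\le\sum_{t<\ell}w_t\eta_t$. For $\lambda>0$, the variable $e^{\lambda\eta_t}$ is at most the sum of the $2NA$ terms $\exp\big(\pm\lambda(\widehat P_tV^*(i,a)-PV^*(i,a))\big)$. By convexity and (2),

$$\mathbf E\,e^{\lambda D/H}\le\sum_{t<\ell}w_t\,\mathbf E\,e^{\lambda\eta_t}\le 2NA\,e^{\lambda^2H^2/(8m)} .$$

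Markov's inequality with $\lambda=4m\tau/H^2$ gives $\Pr[D>H\tau]\le2NA\,e^{-2m\tau^2/H^2}\le\delta$. ∎

Neither proof uses independence between phases. Both guarantees therefore hold under any schedule, fixed in advance, that assigns $m$ distinct calls to each phase. Phased Q-learning and the indirect algorithm are the two extreme schedules, with no reuse and with complete reuse.
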